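# Tightness and Failure of the k-Median LP Relaxation on Data without Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, the linear programming (LP) relaxation of $k$-median often has an integral optimum even when all points come from one isotropic Gaussian. Whether it is tight on such unclustered data is an open problem of Awasthi et al. and of Bandeira. We show that the answer depends on $k$ and on the dimension $d$, and we determine it for every $k$ when $d=3$. For $n$ standard Gaussian points in $\mathbb R^3$, the probability of tightness tends to one if $k=2$ and to zero if $k\ge3$. It also tends to zero for all $d,k\ge3$, and for $k=2$ when $d\ge9$. Finally, for any positive continuous density in dimension at least two whose optimal centers are unique and nondegenerate, the relaxation fails with probability bounded away from zero.

## 1 Introduction

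The $k$-median problem asks for $k$ centers among $n$ data points that minimize the average distance from a point to its nearest center. The problem is NP-hard, and a standard approach is to solve its LP relaxation. The relaxation is *tight* when it has an integral optimal solution. It then returns an optimal clustering together with a proof of optimality.

Most guarantees for this relaxation are of two kinds:

1. *Approximation guarantees* hold for all inputs, but say nothing about tightness [6, 7].
2. *Exact recovery guarantees* prove tightness, but require clusters so well separated that the optimum is the planted partition [2, 8, 9, 12].

Awasthi et al. [2] observed a behavior that neither kind explains. In their experiments the LP remained integral when clusters overlapped, and even when the data came from a single isotropic Gaussian. They asked for an explanation. Bandeira [3, Open Problem 9.3] asked whether the LP is tight for generative models with no community structure. The difficulty is that such a model offers no planted solution around which to build a dual certificate.

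### 1.1 Our Contributions

We fix $d$ and $k$ and let $n\to\infty$. We first prove that the phenomenon is real: for a standard Gaussian sample in $\mathbb R^3$ and $k=2$, the LP is tight with probability tending to one (Theorem 1).

#### 1.1.1 Limits of the Phenomenon

For the same distribution and any $d,k\ge3$, the LP has an integrality gap that does not vanish with $n$. For $k=2$ it fails when $d\ge9$ (Theorem 2). When the population has a unique nondegenerate optimum, the LP fails with non-vanishing probability, however small the overlap between the clusters (Theorem 3).

#### 1.1.2 The Role of Symmetry

When the population optimum is unique, the best data points miss it by about the spacing $n^{-1/d}$ of the sample. Their neighbors are almost as good, and the LP can profit from mixing them.

An isotropic Gaussian instead has a whole sphere of optimal pairs. In $\mathbb R^3$ this freedom lets the sample match one of them to within roughly $n^{-2/5}$, far below the spacing $n^{-1/3}$. Good pairs are then rare coincidences that lie far from each other, and our certificate treats each one separately. For $k\ge3$ symmetry has the opposite effect, because mixing rotated solutions lowers the cost.

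### 1.2 Paper Organization

Section 2 reviews earlier work, Section 3 sets up the relaxation and its dual, and Section 4 states the results. Theorems 1 and 2 are proved in Sections 5 and 6. Section 7 lists the cases that remain open. The appendices contain the remaining proofs.

## 2 Related Work

Elhamifar, Sapiro and Vidal [9] gave separation conditions for exemplar-based convex programs. Nellore and Ward [12] and Awasthi et al. [2] studied points drawn from disjoint balls. Del Pia and Ma [8] showed that disjointness is not sufficient in low dimension, correcting a claim in [2], and obtained nearly optimal conditions in high dimension. All of these results concern a planted partition.

For unclustered data, the closest work is by Ahn, Cooper, Cornuéjols and Frieze [1]. They found a small asymptotic gap for uniform points in a square when $k$ grows with $n$. Their analysis does not cover fixed $k$.

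Bandeira, Khoo and Singer [5] raised the general question of tightness without exact recovery. It has been answered for some semidefinite relaxations, including those for angular synchronization [4] and cyclic multireference alignment [17]. Those models contain a planted signal.

## 3 Model and Relaxation

### 3.1 Notations

The data $X_1,\dots,X_n$ are independent with law $P$, and $P_n$ is their empirical measure. Except in Theorem 3, $P=N(0,I_d)$. We write $|x|$ for the Euclidean norm and $\hat x=x/|x|$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$.

The constants $C,\kappa>0$ do not depend on $n$ and may change between lines. The symbol $\tilde O$ hides powers of $\log n$, and "w.h.p." means with probability tending to one. For unit vectors $u,v$, put
$$\sigma_u(x)=\operatorname{sgn}\langle x,u\rangle,\qquad \mathcal S(u,t)=\{x:|\langle x,u\rangle|\le t\},\qquad \operatorname{sep}(u,v)=\min(|u-v|,|u+v|).$$

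### 3.2 The LP Relaxation

The relaxation is
$$\mathrm{LP}_n=\min\ \frac1n\sum_{i,j}z_{ij}|X_i-X_j|\quad\text{s.t.}\quad\sum_jz_{ij}=1,\quad 0\le z_{ij}\le y_j\le1,\quad\sum_jy_j=k.$$
Its value over integral solutions is $\mathrm{IP}_n$.

We regard $y$ as a measure. For any compactly supported measure $y$ of mass $k$, serving $x$ by the nearest unit of mass costs
$$\operatorname{cost}(x,y)=\int_0^\infty\big(1-y\{c:|x-c|\le t\}\big)_+\,dt .$$
Put $F_n(y)=P_n\operatorname{cost}(\cdot,y)$ and $F(y)=P\operatorname{cost}(\cdot,y)$, and identify a finite set with its counting measure. Then $\mathrm{LP}_n$ is the minimum of $F_n$ over measures of mass $k$ on the data, since mass above one at a point is never used.

### 3.3 Certificates for Two Centers

Let $d\ge3$ and write $X=(Z,X_\perp)\in\mathbb R\times\mathbb R^{d-1}$. Define
$$q(t)=\varphi(t)\,\mathbb E(t^2+|X_\perp|^2)^{-1/2},\qquad \Gamma(s,B)=\int_{-B}^\infty t\,q(t)e^{-st}dt .$$
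The function $\Gamma$ is strictly decreasing in $s$ and in $B>0$, and
$$\mathbb E\Big[\frac{Z-s}{|X-se_1|}\mathbf 1\{Z-s>-B\}\Big]=e^{-s^2/2}\,\Gamma(s,B).\tag{1}$$
Thus $\psi(s)=F(\{\pm se_1\})$ has derivative $-2e^{-s^2/2}\Gamma(s,s)$ and a unique minimizer $r>0$. Set
$$A(x)=\sqrt{|x|^2+r^2},\qquad g_c(x)=A(x)-|x-c|=\frac{2\langle x,c\rangle+r^2-|c|^2}{A(x)+|x-c|}.\tag{2}$$
By (1), the function $h(s)=P(g_{se_1})_+$ satisfies
$$h'(s)=e^{-s^2/2}\,\Gamma\big(s,B(s)\big),\qquad B(s)=\frac{s^2+r^2}{2s}.\tag{3}$$

Minimizing $F_n(\{a,b\})$ is the same as maximizing $W_n(a,b)=P_n\max(g_a,g_b)$. Let $W$ be the population version of $W_n$, and let $I_{ab}(x)$ be the interval with endpoints $g_a(x)$ and $g_b(x)$. Then
$$W(a,b)=h(|a|)+h(|b|)-D(a,b),\qquad D(a,b)=P\operatorname{dist}(0,I_{ab}).\tag{4}$$

**Fact 1.** *The function $W$ is $C^2$ on $\{a\ne b\}$. Let $a^\dagger=-r^2a/|a|^2$. In a fixed neighborhood of $\mathcal M=\{(ru,-ru):|u|=1\}$, we have $D(a,b)\ge\kappa|b-a^\dagger|^2$.*

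The proof is in Appendix C. A dual solution is a real function $\tau$ on the data. It gives each candidate center $c$ the score
$$H_\tau(c)=P_n\big[g_c+|g_c-\tau|\big].$$
Scores are 1-Lipschitz in $\tau\in L^1(P_n)$, and
$$H_\tau(a)+H_\tau(b)=2W_n(a,b)+2P_n\operatorname{dist}(\tau,I_{ab}).\tag{5}$$

**Lemma 1.** *Let $k=2$, let $a,b$ be distinct data points, and put $V=W_n(a,b)$. Suppose that $H_\tau(a),H_\tau(b)\le V+\xi$, and that $H_\tau(c)<V-2\xi$ for every other data point $c$. Then $y=\{a,b\}$ in every optimal solution of the LP.*

*Proof.* Project $\tau$ pointwise onto $I_{ab}$. By (5), this moves $\tau$ by at most $\xi$ in $L^1(P_n)$ and makes the two scores sum to $2V$. Neither score increases. If, say, $H_\tau(a)=V+t$ with $0<t\le\xi$, move $\tau$ a distance $t$ along the segment towards $g_a$. This is possible because $H_{g_a}(a)=P_ng_a\le V$. Now $a$ and $b$ have score $V$, and all other scores are below $V$.

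For feasible $(z,y)$ we have $\sum_jz_{ij}g_{X_j}(X_i)\le\tau(X_i)+\sum_jy_j(g_{X_j}-\tau)_+(X_i)$. Averaging over $i$ gives
$$P_nA-F_n(y)\le\tfrac12\sum_jy_jH_\tau(X_j)\le V .$$
Equality holds throughout exactly when $y=\{a,b\}$. ∎

## 4 Main Results

### 4.1 A Single Gaussian

**Theorem 1 (Tightness).** *Let $P=N(0,I_3)$ and $k=2$. W.h.p. the LP has a unique optimal solution, and this solution is integral.*

The proof, in Section 5, constructs the function $\tau$ required by Lemma 1. The next theorem is proved in Section 6.

**Theorem 2 (Failure).** *Let $P=N(0,I_d)$.*

*(a) If $d\ge3$ and $k\ge3$, there is $\gamma=\gamma(d,k)>0$ such that, almost surely, $\mathrm{LP}_n\le\mathrm{IP}_n-\gamma$ for all large $n$.*

*(b) If $d\ge9$ and $k=2$, then $\mathrm{LP}_n<\mathrm{IP}_n$ w.h.p.*

The LP is always tight for $k=1$, so the two theorems settle dimension three.

**Corollary 1.** *For $P=N(0,I_3)$, the probability that the LP is tight tends to $1$ if $k\le2$ and to $0$ if $k\ge3$.*

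### 4.2 Distributions with a Unique Optimum

We next consider laws that single out one clustering. The assumptions are of the kind used in central limit theorems for cluster centers [13].

**Theorem 3 (Non-vanishing failure).** *Let $d,k\ge2$, and let $P$ have a finite first moment and a continuous, everywhere positive density. Suppose that $F$ has a unique minimizer among $k$-point sets. Suppose also that $F$, as a function of the centers, is twice differentiable there with a positive definite Hessian. Then*
$$\liminf_{n\to\infty}\mathbb P(\mathrm{LP}_n<\mathrm{IP}_n)>0 .$$

The proof is in Appendix B.

### 4.3 Comparison with Existing Results

The positive results of [2, 8, 12] use an empty region between the clusters. Under its regularity assumptions, Theorem 3 shows that a region of small positive density cannot replace it. To our knowledge, Theorem 1 is the first proof of tightness with high probability for an unclustered density in more than one dimension. Unlike the gap in [1], the gap in Theorem 2(a) appears with only three centers.

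## 5 Proof of Theorem 1

Fix a sufficiently small absolute constant $\epsilon>0$, and set
$$\rho=n^{-2/5},\qquad L=n^{-1/5},\qquad\Delta=\rho^2n^{\epsilon},\qquad\xi=\rho^2n^{-0.01},$$
$$w_0=\rho n^{6\epsilon},\qquad w_1=\rho n^{7\epsilon},\qquad w_2=n^{-0.38},\qquad w_3=n^{-0.36},\qquad w_4=n^{-0.34}.$$
Write $e_c=\big||c|-r\big|$, $G(u)=W_n(ru,-ru)$ and $M=\max_{|u|=1}G(u)$.

We use the standard uniform bounds (16) and (17) of Appendix C. We also work on the event $\max_i|X_i|\le\log n$, which holds w.h.p. The proof has four steps:

- **Step 1:** Bound the score of a point $c$ in terms of $G(\hat c)$.
- **Step 2:** Show that few points can compete, and that their pairings are isolated.
- **Step 3:** Lower the scores of the unpaired points.
- **Step 4:** Adjust the certificate at each pair and apply Lemma 1.

### Step 1: the base certificate

**Proposition 1.** *For $d=3$ and all $s\ge0$, we have $h(s)\le h(r)-\kappa\min\{1,(s-r)^2\}$.*

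**Proposition 2.** *The following hold w.h.p.*

*(a) On every ball of radius $s\ge1/n$ in a fixed neighborhood of $\mathcal M$, the function $W_n-W$ is within $\tilde O(s^{3/2}n^{-1/2})$ of an affine function with slope $\tilde O(n^{-1/2})$.*

*(b) If $|u-v|\le2L\log n$, then $M-G(v)\le2(M-G(u))+\tilde O(\rho^2)$.*

*(c) Some two data points satisfy $W_n(a,b)\ge M-\Delta$.*

**Proposition 3.** *W.h.p. there is $\tau_0$ with $\|\tau_0\|_\infty=\tilde O(n^{-1/2})$ such that every data point $c$ satisfies*
$$H_0(c)-P_n[\sigma_{\hat c}\tau_0]\le G(\hat c)-\kappa\min(1,e_c^2)+\tilde O(\rho^2).$$

These are proved in Appendix A and Sections 5.1 and 5.2, respectively.

The left side in Proposition 3 is the linearization of $H_{\tau_0}(c)$. To bound the error of such linearizations, let $c$ be a data point, $v$ a unit vector, and $|\tau|,|\tau'|\le\eta$. Put $t=C(\eta+e_c+|v-\hat c|)\log n$. By (2), at data points outside $\mathcal S(v,t)$ the function $g_c$ has sign $\sigma_v$ and magnitude at least $\eta$. (If $e_c\ge r/2$, there are no such points.) Therefore
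$$\big|H_{\tau'}(c)-H_\tau(c)+P_n[\sigma_v(\tau'-\tau)]\big|\le2P_n\big[|\tau'-\tau|\mathbf 1_{\mathcal S(v,t)}\big].\tag{6}$$

### Step 2: contenders and couples

**Proposition 4.** *For a fixed unit vector $u$ and $t=4\rho^2n^{2\epsilon}$, we have $\mathbb P(G(u)\ge M-t)=\tilde O((t\sqrt n)^{4/3})$.*

The proof is in Section 5.3.

To separate the randomness of $G$ from that of the candidate centers, we generate the sample in two stages. First draw Gaussian points $X_i'$, and define $G'$ and $M'$ from them. Call $\{c:e_c\le w_2\}$ the *shell*. If $X_i'$ is outside the shell, put $X_i=X_i'$. Otherwise put $X_i=|X_i'|u_i$, where $u_i$ is drawn independently from the density on the sphere proportional to $(L-|u-\hat X_i'|)_+$. This density is at most $CL^{-2}$ and is $CL^{-3}$-Lipschitz. By rotation invariance, the $X_i$ are again independent standard Gaussians.

Call $X_i$ a *contender* if
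$$e_{X_i}\le\rho n^\epsilon\quad\text{and}\quad G'(\hat X_i')\ge M'-3\rho^2n^{2\epsilon}.$$
The indices of the contenders depend only on the first stage. Two contenders $a,b$ form a *couple* if $\operatorname{sep}(\hat a,\hat b)\le w_1$. The couple is *aligned* if $\langle a,b\rangle>0$ and *opposite* otherwise.

We will change scores locally using bumps. Let $\chi$ be the odd function equal to $3$ on $(0,\frac12]$, to $-1$ on $(\frac12,1]$, and to $0$ beyond. Then $\int_0^1\chi=1$ and $\int_0^1t\chi(t)\,dt=0$. Define
$$\beta_{u,w}(x)=w^{-1}\chi(\langle\hat x,u\rangle/w).$$

**Proposition 5.** *Let $\mathcal C$ be the set of contenders. The following hold w.h.p.*

*(a) We have $|\mathcal C|\le n^{1/5+4\epsilon}$. Every other data point $c$ has $e_c>\rho n^\epsilon$ or $G(\hat c)\le M-\rho^2n^{2\epsilon}$.*

*(b) There are at most $n^{23\epsilon}$ couples. For each couple $\{a,b\}$, every other data point $c$ in the shell has $\operatorname{sep}(\hat c,\hat a),\operatorname{sep}(\hat c,\hat b)>w_4$.*

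*(c) The values $W_n(a,b)$ of distinct opposite couples differ by more than $4\xi$.*

*(d) We have $\max_i\big|\sum_{c\in\mathcal C}\beta_{\hat c,w_0}(X_i)\big|=\tilde O(n^{5\epsilon}/w_0)$.*

The proof is in Section 5.4. By (b), couples are disjoint.

### Step 3: removing the unpaired contenders

We first compute the effect of a bump. Under $P$, the variable $z=\langle\hat x,u\rangle$ is uniform on $[-1,1]$. Suppose that $v$ makes an angle $\alpha$ with $u$, that $\operatorname{sep}(u,v)\ge4w$, and that $|z|\le w$. Then
$$\mathbb E[\sigma_v\mid z]=\frac2\pi\arcsin\frac{z\cot\alpha}{\sqrt{1-z^2}}=\frac2\pi z\cot\alpha+O\Big(\frac{|z|^3}{\sin^3\alpha}\Big).$$
The linear term integrates to zero against $\chi(z/w)$. Together with (16), this gives, for $w\in\{w_0,w_3\}$ and all $u,v$,
$$P[\sigma_u\beta_{u,w}]=1,\quad|P[\sigma_v\beta_{u,w}]|\le\min\Big\{2,\frac{Cw^3}{\operatorname{sep}(u,v)^3}\Big\},\quad|(P_n-P)[\sigma_v\beta_{u,w}]|=\tilde O\Big(\frac1{\sqrt{nw}}\Big).\tag{7}$$

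Put
$$\tau_1=\tau_0+3\Delta\sum_{c\in\mathcal C}\beta_{\hat c,w_0},\qquad\Sigma(v)=\sum_{c\in\mathcal C}P_n[\sigma_v\beta_{\hat c,w_0}].$$
Proposition 5(d) gives $\|\tau_1\|_\infty=\tilde O(\rho)$ on the data. By (6) and (17), the linearization error at $c$ is $\tilde O(\rho^2+\rho e_c)$. Proposition 3 then yields
$$H_{\tau_1}(c)\le G(\hat c)-\kappa\min(1,e_c^2)-3\Delta\,\Sigma(\hat c)+\tilde O(\rho^2).$$

By Proposition 5(b), a ball of radius $w_1/2$ in the metric $\operatorname{sep}$ contains at most two contender directions. Summing (7) over dyadic annuli, the contenders farther than $w_1/2$ from $v$ contribute $O((w_0/w_1)^3)=o(1)$ to $\Sigma(v)$. The sampling errors total $\tilde O(|\mathcal C|(nw_0)^{-1/2})=o(1)$.

Hence $|\Sigma(v)|\le4+o(1)$ for all $v$, and $\Sigma(\hat c)=1+o(1)$ for every contender in no couple. With Proposition 5(a), we obtain
$$H_{\tau_1}(c)\le\begin{cases}M+13\Delta&\text{for all data points,}\\ M-2\Delta&\text{if }c\text{ is in no couple,}\\ M-\kappa w_2^2&\text{if }c\text{ is outside the shell.}\end{cases}\tag{8}$$

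### Step 4: patching the couples

Write $x\preceq x'$ if $x\le n^{C\epsilon}x'$ for an absolute constant $C$. Fix a couple $p=\{a,b\}$ and let $u=\hat a$.

- If $p$ is aligned, put $\phi_p=0$ and $V_p=M-2\Delta$.
- If $p$ is opposite, let $\tau_1+\phi_p$ be the pointwise projection of $\tau_1$ onto $I_{ab}$, and put $V_p=\max\{W_n(a,b),M-2\Delta\}$.

By (2), $\phi_p$ vanishes outside a slab $\mathcal S(u,t)$ with $t\preceq\rho$, and $|\phi_p|\preceq\rho$. For an opposite couple, the projection increases neither score and makes their sum $2W_n(a,b)$. So in both cases (8) provides $\theta_p$, with $|\theta_p|\le15\Delta$, such that
$$H_{\tau_1+\phi_p}(a)-\theta_p\le V_p,\qquad H_{\tau_1+\phi_p}(b)-\sigma_u(b)\,\theta_p\le V_p.\tag{9}$$

We now cancel the effect of $\phi_p$ on distant points. Cut the wider slab $\mathcal S(u,w_3)$ into equal sectors around the axis $u$, with angle of order $w_3$. On each sector, let $\bar\phi_p$ be the average of $\phi_p$ over the data in that sector. Put $\bar\phi_p=0$ elsewhere. By (17), a sector has empirical mass of order $w_3^2$, of which $\preceq\rho w_3$ lies in the support of $\phi_p$. Hence $|\bar\phi_p|\preceq\rho^2/w_3$.

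Define the patch
$$\pi_p=\phi_p-\bar\phi_p+t_p\beta_{u,w_3},$$
where $t_p$ is chosen so that $P_n[\sigma_u(\pi_p-\phi_p)]=\theta_p$. By (7), $|t_p|\preceq\rho^2$. It follows that $|\pi_p-\phi_p|\preceq\rho^2/w_3$ and $P_n|\pi_p|\preceq\rho^2$.

Let $\mathcal S_v=\mathcal S(v,Cw_2\log n)$. For every $v$,
$$P_n\big[|\pi_p-\phi_p|\mathbf 1_{\mathcal S_v}\big]\preceq\rho^2w_2/w_3=\rho^2n^{-0.02}.\tag{10}$$
We claim that if $\operatorname{sep}(u,v)>w_4$, then also
$$|P_n[\sigma_v\pi_p]|+P_n\big[|\pi_p|\mathbf 1_{\mathcal S_v}\big]\preceq\rho^2n^{-0.02}.\tag{11}$$

To see this, consider a sector with middle direction $m\perp u$. At its data points, $\sigma_v$ equals the constant $\operatorname{sgn}\langle m,v\rangle$ outside $\mathcal S'=\mathcal S(v,Cw_3\log n)\supseteq\mathcal S_v$. Since $\phi_p-\bar\phi_p$ sums to zero on each sector, its contribution to (11) is at most
$$3P_n\big[(|\phi_p|+|\bar\phi_p|)\mathbf 1_{\mathcal S'}\big]\preceq\rho\cdot\frac{\rho w_3}{w_4}+\frac{\rho^2}{w_3}\cdot\frac{w_3^2}{w_4}.$$
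Here we used (17) and $P(\mathcal S(u,s)\cap\mathcal S(v,t))\le Cst/\operatorname{sep}(u,v)$. The bump is handled by (7) and the bound $|t_p\beta_{u,w_3}|\preceq\rho^2/w_3$. This proves (11).

Set $\tau_2=\tau_1+\sum_p\pi_p$, so that $\|\tau_2\|_\infty\preceq\rho$. For small $\epsilon$, the errors (10) and (11), summed over all couples, are $o(\xi)$. There are three kinds of data points.

- *Outside the shell.* The score changes by $\preceq\rho^2$, which is $o(w_2^2)$. By (8), $H_{\tau_2}(c)\le M-2\Delta$.
- *In the shell, in no couple.* Apply (6) to $\tau_1$ and $\tau_2$ with $v=\hat c$. Proposition 5(b), (8) and (11) give $H_{\tau_2}(c)\le M-2\Delta+\xi$.
- *In a couple $p$.* Apply (6) to $\tau_1+\phi_p$ and $\tau_2$ with $v=\sigma_u(c)u$. Then (9)–(11) give $H_{\tau_2}(c)\le V_p+\xi$.

By (5) and Proposition 2(c), some score is at least $M-\Delta$. So opposite couples exist, and the best one has value $V=W_n(a,b)\ge M-\Delta-\xi$. Its two scores are at most $V+\xi$. By Proposition 5(c), every other score is at most
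$$\max\{V-4\xi,\,M-2\Delta\}+\xi<V-2\xi .$$
Lemma 1 now applies. Almost surely no data point is equidistant from $a$ and $b$, so the assignment $z$ is also unique and integral. ∎

### 5.1 Proof of Proposition 2

(a) Expand $\max(g_a(x),g_b(x))$ to first order about a point $(a_0,b_0)$ of a polynomially fine net. On a ball of radius $2s$, the remainder is always $O(s)$. Unless $x$ is within $Cs(1+|x|)$ of the bisector of $a_0$ and $b_0$, the remainder is
$$O\big(s^2/|x-a_0|+s^2/|x-b_0|\big).$$
Its second moment is therefore $O(s^3)$. Apply (16) to the remainder and to the bounded gradient.

(b) Choose $v'$ so that $u$ is the geodesic midpoint of $v$ and $v'$. The function $W$ is constant on $\mathcal M$, and $|v+v'-2u|=\tilde O(L^2)$. By (a),
$$G(v)+G(v')-2G(u)\ge-\tilde O(L^{3/2}n^{-1/2})=-\tilde O(\rho^2).$$
Now use $G(v')\le M$.

(c) A cap of radius $L\log n$ contains at least $\kappa n^{2/5}\log^2n$ directions $u$ for which the balls of radius $\rho$ about the points $\pm ru$ are all disjoint. In a Poisson sample of mean size $n/2$, both balls of a given direction are occupied with probability at least $\kappa(n\rho^3)^2=\kappa n^{-2/5}$. These events are independent, so one of them occurs except with probability $e^{-\kappa\log^2n}$. The Poisson sample can be taken to be a subset of ours, except with probability $e^{-\kappa n}$.

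A union bound over a net of caps gives such a direction $u$ within $2L\log n$ of a maximizer of $G$. By (b), $G(u)\ge M-\tilde O(\rho^2)$. By (4) and Proposition 1, the $C^2$ function $W$ is maximal on $\mathcal M$. With (a), the two data points therefore satisfy $W_n(a,b)\ge G(u)-\tilde O(\rho^2)$. ∎

### 5.2 Proof of Proposition 3

Put $R_x(u)=(g_{ru}(x))_+-(g_{-ru}(x))_+$ and $R=\frac1n\sum_iR_{X_i}$. Then $H_0(ru)=G(u)+R(u)$. Since $|g_c-g_{r\hat c}|\le e_c$, the bound (16) and Proposition 1 give
$$H_0(c)\le G(\hat c)+R(\hat c)-\kappa\min(1,e_c^2)+\tilde O(1/n).$$
It remains to find $\tau_0$ with $P_n[\sigma_u\tau_0]=R(u)+\tilde O(\rho^2)$ for all $u$.

The function $R_x$ is odd, and equals $A(x)-|x-ru|$ on the hemisphere $\langle x,u\rangle\ge0$. It is bounded and Lipschitz uniformly in $x$, and it is $C^1$ across the equator. Its second derivatives are at most $C/\operatorname{sep}(u,\hat x)$. Thus $R_x$ is uniformly bounded in the Sobolev space $W^{2,4/3}(\mathbb S^2)$. This space embeds in $H^{3/2}(\mathbb S^2)$, which embeds in $L^\infty$.

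Consider the hemispherical transform $Tf(u)=\mathbb E[\sigma_u(X)f(\hat X)]$ (see [14]). By the Funk–Hecke formula, it multiplies spherical harmonics of odd degree $\ell$ by
$$\int_0^1\mathsf P_\ell=\frac{\mathsf P_{\ell-1}(0)}{\ell+1},$$
where $\mathsf P_\ell$ is the Legendre polynomial. This multiplier has magnitude of order $\ell^{-3/2}$.

Let $\Pi$ be the projection onto degrees at most $K=\lceil n^{1/5}\rceil$, and define $\tau_0(x)=(T^{-1}\Pi R)(\hat x)$. The Sobolev bounds give
$$\|T^{-1}\Pi R_x\|_2\le C,\quad\|T^{-1}\Pi R_x\|_\infty\le CK,\quad\|R_x-\Pi R_x\|_2\le CK^{-3/2},\quad\|R_x-\Pi R_x\|_\infty\le C.$$
For Gaussian $x$, both functions have mean zero at each point. By rotation invariance, their variance at a point equals their expected squared $L^2$ norm. So (16) gives
$$\|\tau_0\|_\infty=\tilde O(n^{-1/2}),\qquad\|R-T\tau_0\|_\infty=\tilde O(K^{-3/2}n^{-1/2})=\tilde O(\rho^2).$$

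Finally, expand $\tau_0$ in the $O(K^2)$ orthonormal harmonics $Y$ of degree at most $K$. Each has $\|Y\|_\infty\le C\sqrt K$, so $\sup_u|(P_n-P)[\sigma_uY]|=\tilde O(n^{-1/2})$. By Cauchy–Schwarz,
$$\sup_u|(P_n-P)[\sigma_u\tau_0]|=\tilde O(K/n)=\tilde O(\rho^2).\qquad∎$$

### 5.3 Proof of Proposition 4

We perturb the sample so that a near-maximum at $u$ forces a true maximum close to $\pm u$. Symmetry makes the latter event rare. Molchan [11] used a related link between small maxima and the location of the maximum.

Let $s=(t\sqrt n\log^2n)^{2/3}$ and $\theta=\sqrt{s/n}/\log n$, so that $\theta s=t\log n$. Fix a smooth, odd, nonzero function $\zeta$ that is supported in $[-1,1]$ and nonnegative on $[0,1]$. Let $\Theta$ preserve the norm of $x$ and its azimuth about $u$, and send $z=\langle\hat x,u\rangle$ to $z+\theta\zeta(z/s)$. For large $n$ this is a bijection.

Apply $\Theta$ to every data point. The log-Jacobian with respect to $P^n$ is
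$$\sum_i\log\big(1+\theta s^{-1}\zeta'(z_i/s)\big).$$
Its mean and variance are $O(n\theta^2/s)=O(\log^{-2}n)$. By Bernstein's inequality, it is at least $-1$ except with probability $e^{-\kappa\log^2n}$.

Let $f_v=\max(g_{rv},g_{-rv})$ and $\bar f_v(z)=\mathbb E[f_v\mid z]$. The expected change in $G(v)$ is
$$\frac12\int_0^s\int_z^{z+\theta\zeta(z/s)}\big[\bar f_v'(z')-\bar f_v'(-z')\big]\,dz'\,dz .$$
For $v=u$ the bracket is at least $2\,\mathbb E[r|X|/A(X)]$. So the expected change is at least $\kappa_0\theta s$, for a constant $\kappa_0>0$.

For other $v$, the derivative $\partial_zf_v$ is bounded on $|z|\le s$. Along a meridian, its own derivative is at most $C(1+|x-rv|^{-1}+|x+rv|^{-1})$, which has bounded conditional mean given $z$. The only exception is a jump where the meridian crosses $v^\perp$. Such a crossing occurs within $|z|\le s$ for a fraction $O(s/\operatorname{sep}(u,v))$ of the azimuths. The bracket is therefore $O(s/\operatorname{sep}(u,v))$. For a large constant $C_0$, the expected change is at most $\kappa_0\theta s/2$ whenever $\operatorname{sep}(u,v)\ge C_0s$.

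By (16), all actual changes are within $\tilde O(\theta\sqrt{s/n})=o(\theta s)$ of their means. Also $t=o(\theta s)$. So, outside an event of probability $O(n^{-10})$, the map $\Theta$ sends $\{G(u)\ge M-t\}$ into the event that all maximizers of $G$ lie within $C_0s$ of $\pm u$. By rotation invariance, the latter event has probability $O(s^2)$. The change of variables formula bounds the probability in the proposition by $O(s^2+n^{-10})$. ∎

### 5.4 Proof of Proposition 5

(a) Replacing $X_i'$ by an independent copy changes $G'$ by $O(1/n)$. Proposition 4 then gives
$$\mathbb E|\mathcal C|=\tilde O\big(n\cdot\rho n^\epsilon\cdot n^{-2/5+8\epsilon/3}\big),$$
and Markov's inequality gives the first claim.

The variables $f_v(X_i)-f_v(X_i')$ are centered, bounded by $CL$, and nonzero with probability $O(w_2)$. Hence $\|G-G'\|_\infty=\tilde O(L\sqrt{w_2/n})=o(\rho^2)$. Proposition 2(b) now shows that a point with $e_c\le\rho n^\epsilon$ and $G(\hat c)>M-\rho^2n^{2\epsilon}$ is a contender.

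For the remaining parts, condition on the first stage. We may assume that $|\mathcal C|\le N:=n^{1/5+4\epsilon}$. We may also assume that every cap of radius $2L$ contains at most $Cnw_2L^2$ first-stage directions of shell points, which holds w.h.p.

(b) The expected number of couples is at most $CN^2(w_1/L)^2=Cn^{22\epsilon}$. Given a couple, the expected number of other shell points within separation $w_4$ of it is at most
$$Cnw_2L^2(w_4/L)^2=Cn^{-0.06}.$$
Markov's inequality gives both claims.

(c) By (b), it suffices to consider four distinct contenders $a,b,a',b'$. Condition on all directions except $\hat b$, and let $\hat b$ range over the cap $|\hat b+\hat a|\le w_1$.

The term of $W_n$ in which $b$ is the point being served varies by only $O(w_1/n)$, so we may replace it by a constant. Proposition 2(a) then becomes a property of the conditioned points. When it holds, $W_n(a,b)-W_n(a',b')$ is within $\xi$ of $W(a,b)+\ell(b)$, for a fixed affine function $\ell$ of slope $o(1)$.

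By (4) and Fact 1, $W(a,b)+\ell(b)$ has second derivative at most $-\kappa$ along each geodesic in the cap. So it lies in an interval of length $10\xi$ on a set of area at most $Cw_1\sqrt\xi$. The probability that some quadruple violates (c) is therefore at most
$$o(1)+CN^4\,\frac{w_1^2}{L^2}\cdot\frac{w_1\sqrt\xi}{L^2}=o(1)+Cn^{37\epsilon-0.005}=o(1).$$

(d) Condition on $X_i$, whose own bump vanishes at $X_i$. The remaining terms $\chi(\langle\hat X_i,\hat c\rangle/w_0)$ are independent and bounded, with second moments $O(w_0/L)$. Their means are $O((w_0/L)^2)$. To see this, reflect $\hat c$ in $X_i^\perp$, and use that $\chi$ is odd and the density of $\hat c$ is $CL^{-3}$-Lipschitz.

Since $Nw_0/L=n^{10\epsilon}$ and $N(w_0/L)^2=o(1)$, Bernstein's inequality and a union bound over $i$ prove the claim. ∎

## 6 Proof of Theorem 2

Let $F^*$ be the minimum of $F$ over $k$-point sets. Call a compactly supported measure $y$ of mass $k$ *improving* if $F(y)<F^*$.

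The function $\operatorname{cost}(\cdot,y)$ is 1-Lipschitz. So $\sup_y|F_n(y)-F(y)|$ is at most the 1-Wasserstein distance between $P_n$ and $P$, which tends to zero almost surely. Moving the mass of $y$ to the nearest data points changes its cost by $o(1)$. An improving measure therefore yields a gap as in part (a).

Suppose now that $d\ge3$, $k\ge2$, and no measure is improving. Let $S$ be an optimal set, and let $d_1(x)\le d_2(x)$ be the two smallest distances from $x$ to $S$. For a rotation $U$,
$$\operatorname{cost}\big(x,\tfrac12(S+US)\big)\le\tfrac12\big(d_1(x)+d_1(U^{-1}x)\big),$$
where the sum on the left is a sum of measures. The right side has mean $F^*$, and the inequality is strict on the open set where $d_2(x)<d_1(U^{-1}x)$. That set must be empty. Hence $d_1(x')\le d_2(x)$ whenever $|x|=|x'|$.

Let $\ell_1(u)\ge\ell_2(u)$ be the two largest values of $\langle u,s\rangle$ over $s\in S$. Sending $|x|=|x'|$ to infinity gives a number $\vartheta$ such that
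$$\ell_2(u)\le\vartheta\le\ell_1(u)\quad\text{for all unit }u .$$
Take an edge $[s,s']$ of the convex hull of $S$. On a relatively open subset of the unit sphere of $(s-s')^\perp$, we have $\ell_1(u)=\ell_2(u)=\langle u,s\rangle$. This sphere has dimension $d-2\ge1$, so a linear function that is constant on an open part of it vanishes there. Thus $\vartheta=0$, and no $u$ has a positive inner product with two centers. We conclude that
$$\text{any two nonzero points of }S\text{ are negative multiples of each other.}\tag{12}$$

### 6.1 Proof of Part (a)

For $k\ge4$, statement (12) is impossible. For $k=3$, it forces $S=\{0,s,s'\}$ with $s$ and $s'$ on opposite rays.

Let $J(c)=\mathbb E(|X|-|X-c|)_+$, and label the points so that $J(s)\ge J(s')$. Then $F^*\ge\mathbb E|X|-2J(s)$. The pair $\{0,s\}$ is not stationary for $F$, because $\mathbb E[\hat X\mathbf 1\{\langle X,\hat s\rangle<|s|/2\}]\ne0$. So some two-point set $S_2$ has
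$$F(S_2)=\mathbb E|X|-J(s)-\gamma_0\qquad\text{with }\gamma_0>0 .$$

Let $\nu$ be the uniform probability measure on the sphere of radius $|s|$. The measure
$$y=(1-\eta)\delta_0+\eta S_2+(2-\eta)\nu$$
has mass three. Serve $x$ as follows. Take mass $\eta$ from the nearest point of $S_2$. Next take the mass of $(2-\eta)\nu$ that is closer to $x$ than the origin is, up to a total of $1-\eta$. Take the remainder from the origin.

The closer points have $\nu$-measure below $1/2$. So the limit $1-\eta$ discards mass at most $\eta/2$, and it is active only on a set of $x$ whose probability vanishes as $\eta\to0$. Hence
$$F(y)\le\mathbb E|X|-(2-\eta)J(s)-\eta\big(J(s)+\gamma_0\big)+o(\eta)\le F^*-\eta\gamma_0+o(\eta).$$
For small $\eta$ this measure is improving, a contradiction. ∎

### 6.2 Proof of Part (b)

We may assume that no measure is improving. By (12), an optimal pair has the form $\{s_1u,-s_2u\}$ with $s_1,s_2\ge0$. Stationarity and (1) give $\Gamma(s_1,B)=\Gamma(s_2,B)=0$ for $B=(s_1+s_2)/2$. So $s_1=s_2=r$. The optimal pairs are thus exactly $\mathcal M$, and $F^*=PA-2h(r)$.

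For $y$ of mass two, let $m(x)$ be the least radius at which the ball about $x$ has mass at least one. The integral defining the cost gives
$$0\le\operatorname{cost}(x,y)-A(x)+\int(g_c(x))_+\,dy(c)\le|m(x)-A(x)|\cdot\big|y\{c:g_c(x)\ge0\}-1\big|.\tag{13}$$

*Lower bound on $\mathrm{IP}_n$.* Let $\nu$ be uniform on the sphere of radius $r$, and take $y=2(1-\eta)\nu+2\eta\delta_c$. Both factors on the right of (13) are $O(\eta)$. Hence
$$F(y)=F^*+2\eta\big(h(r)-h(|c|)\big)+O(\eta^2).$$
Since $y$ is not improving, $h$ is maximal at $r$. By (4), $F(\{a,b\})\ge F^*+D(a,b)$.

By uniform convergence, the optimal data pair is w.h.p. in the neighborhood of Fact 1. A union bound gives $\min_{i\ne j}|X_j-X_i^\dagger|\ge n^{-2/d}/\log n$ w.h.p. With (16), we obtain
$$\mathrm{IP}_n\ge F^*+\kappa n^{-4/d}/\log^2n-\tilde O(n^{-1/2}).\tag{14}$$

*Upper bound on $\mathrm{LP}_n$.* Let $w=n^{-1/4}$, and spread mass two uniformly over the data points with $\big||c|-r\big|\le w$. W.h.p. their number is of order $n^{3/4}$, and the fraction of their directions in any cap is within $w$ of the measure of that cap.

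The two factors in (13) are then $O(w)$ and $O(w+w/|x|)$. Since $P_n|x|^{-1}=O(1)$, the right side of (13) has empirical mean $O(w^2)$. By (3), $h(|c|)\ge h(r)-Cw^2$ on the support of $y$. With (16), this gives
$$\mathrm{LP}_n\le F^*+\tilde O(n^{-1/2}).$$
For $d\ge9$ this is smaller than the bound in (14). ∎

## 7 Conclusion

The $k$-median LP can be tight with high probability on data without clusters, but it is not so in general. For the Gaussian in three dimensions, the dividing line lies between two and three centers.

Our results leave open the isotropic Gaussian in the plane, and the case $k=2$ with $4\le d\le8$. The convergence rate implicit in Theorem 1 is slow, so the theorem makes no quantitative prediction at the sample sizes used in experiments. It would also be interesting to know whether the failure probability in Theorem 3 has a limit.

## Appendix A: Proof of Proposition 1

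For $d=3$ we have $\mathbb E(t^2+|X_\perp|^2)^{-1/2}=\mathsf m(|t|)$, where $\mathsf m=\bar\Phi/\varphi$ is the decreasing Mills ratio. Thus $q(t)=\bar\Phi(|t|)$. Each decimal below is the value of a displayed closed form or one-dimensional integral.

*Location of $r$.* Integration by parts gives
$$\psi(s)=4\varphi(s)-\sqrt{2/\pi}+(s+s^{-1})\big(1-4\bar\Phi(s)\big)+2s^{-1}e^{s^2/2}\bar\Phi(s).$$
We find $\psi'(0.746)\approx-0.00031$ and $\psi'(0.748)\approx0.00109$. So $0.746<r<0.748$.

*The range $s\ge r$.* Here $B(s)$ increases, so (3) gives $h'(s)<0$ for $s>r$. Since $B'(r)=0$, we also have $h''(r)=e^{-r^2/2}\partial_s\Gamma(r,r)<0$.

*The range $1/3\le s<r$.* For $s'\in[1/3,r]$,
$$-\partial_s\Gamma(s',r)\ge\int_0^\infty t^2\bar\Phi(t)e^{-3t/4}dt+\int_0^{0.746}t^2\bar\Phi(t)e^{t/3}dt>0.102+0.047 .$$
We have $B(s)-r=(r-s)^2/(2s)$ and $\sup_tt\bar\Phi(t)<0.17$. Therefore
$$\frac{\Gamma(s,B(s))}{r-s}\ge0.149-0.17\,e^{(s^2+r^2)/2}\,\frac{r-s}{2s}.$$
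The subtracted term decreases in $s$ and is below $0.148$ at $s=1/3$. So $h'>0$ on this range.

*The range $0.3\le s\le1/3$.* By monotonicity,
$$\Gamma(s,B(s))\ge\Gamma(1/3,\,1.083)\approx0.1788-0.1761>0,$$
where the two terms come from $t>0$ and $t<0$. Again $h'>0$.

*The range $0<s\le0.3$.* With $c=se_1$,
$$h(s)-h(0)=\mathbb E(|X-c|-A)_+-\big(\mathbb E|X-c|-\mathbb E|X|\big).$$
The mean of the noncentral chi distribution has the alternating expansion $\sqrt{8/\pi}\,(1+s^2/6-s^4/120+\cdots)$. So the last bracket exceeds $0.264s^2$.

Put $t=B(s)-s$ and $\Lambda(t)=\varphi(t)-t\bar\Phi(t)$. By (2), $(|X-c|-A)_+\le s(-Z-t)_+/A$. When $Z\le-t$, we have $\mathbb E[1/A\mid Z]\le\mathsf m(B(s))$, because $t^2+r^2=B(s)^2$. Hence
$$s^{-2}\,\mathbb E(|X-c|-A)_+\le\mathsf m(B(s))\,\Lambda(t)/s .$$
As $s$ decreases, $t$ and $B$ increase. Moreover, $\frac{d}{dt}\log(1/s)=1/B<1$ and $\frac d{dt}\log\Lambda<-1$. So the right side is largest at $s=0.3$, where it is at most
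$$\mathsf m(1.0775)\,\Lambda(0.7775)/0.3\approx0.2626 .$$
Thus $h(s)\le h(0)$.

*The origin.* Let
$$\alpha(s)=\mathbb E\sqrt{|X|^2+s^2}=(2\pi)^{-1/2}s^2e^{s^2/4}K_1(s^2/4),$$
where $K_1$ is the modified Bessel function. The function $E(s)=\alpha(s)+\psi(s)-2\,\mathbb E|X|$ is convex on $s\ge0$, since $\psi(s)=\mathbb E\sqrt{(|Z|-s)^2+|X_\perp|^2}$. It satisfies $E(0)=0$ and $E(r)=2h(0)-2h(r)$. Finally,
$$E(0.748)\approx1.78882+1.40205-3.19154<-0.0006 .$$
By convexity $E(r)<0$, so $h(0)<h(r)$.

Thus $r$ is the unique maximizer of $h$, the maximum is nondegenerate, and $h$ decreases beyond it. The proposition follows. ∎

## Appendix B: Proof of Theorem 3

In this section $\rho=n^{-1/d}$. Let $S^*=(c_1,\dots,c_k)$ be the optimum, and let $Q$ be the quadratic term of $F$ there.

The loss $\operatorname{dist}(x,S)$ is 1-Lipschitz in $S$. For almost every $x$ it is differentiable at $S^*$, with a bounded gradient $\dot m(x)$ of mean zero. Since $\rho\ge n^{-1/2}$, two standard facts on M-estimators apply [15, Lemma 19.31; 16, Theorem 3.2.5]. First, uniformly for bounded $u$,
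$$\rho^{-2}\big[F_n(S^*+\rho u)-F_n(S^*)\big]=Q(u)+\langle Z_n,u\rangle+o_P(1),\qquad Z_n=\rho^{-1}P_n\dot m .\tag{15}$$
Second, all $k$-point sets with $F_n(S)\le F_n(S^*)+C\rho^2$ lie within $O_P(\rho)$ of $S^*$.

Relabel so that the Voronoi cells of $c_1$ and $c_2$ share a facet, and take $x_0$ in its relative interior. Choose a unit vector $v\perp x_0-c_1$. Choose $w=\pm(c_1-c_2)$, with the sign such that $Q(v,w,0,\dots,0)\le Q(v,-w,0,\dots,0)$. On the facet, $\langle w,x-c_2\rangle$ is a nonzero constant, while $\langle v,x-c_1\rangle$ takes both signs. After negating both $v$ and $w$ if necessary, both are positive at some relative interior point $x_1$.

Fix a large $R$ and a small $\eta$. Let $\mathcal E_n$ be the event that the following two conditions hold:

- $|Z_n|\le\eta$.
- The data within $R\rho$ of $S^*$ consist of exactly one point within $\eta\rho$ of each of $c_1\pm\rho v$, $c_2\pm\rho w$, and $c_3,\dots,c_k$.

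The second condition has a positive Poisson limit. Given it, the other points are independent draws from $P$ conditioned to avoid a set of mass $O(1/n)$. So $Z_n$ still tends to zero if $d\ge3$, and to a centered Gaussian if $d=2$. Hence $\liminf_n\mathbb P(\mathcal E_n)>0$.

On $\mathcal E_n$, let $S_\pm$ be the sets of data points near $S^*\pm\rho(v,w,0,\dots,0)$. Since $Q$ is even and positive definite, the two facts above give
$$F_n(S_\pm)\le\mathrm{IP}_n+(C\eta+o_P(1))\rho^2 .$$

Consider the points $x$ that lie in a small fixed neighborhood of $x_1$ and within $\kappa\rho$ of the facet. For such $x$, the first two centers of $S_+$ are both closer than every center of $S_-$, by at least $\kappa\rho$. The measure $y=\frac12(S_++S_-)$ can serve $x$ entirely from those two centers. These points have empirical mass at least $\kappa\rho$ w.h.p., because $n\rho\to\infty$. So
$$F_n(y)\le\tfrac12\big(F_n(S_+)+F_n(S_-)\big)-\kappa\rho^2,$$
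where $\kappa$ does not depend on small $\eta$. Taking $\eta$ small proves the theorem. ∎

## Appendix C: Auxiliary Results

### C.1 Proof of Fact 1

The gradient $\nabla_aW$ is the integral of $(x-a)/|x-a|$ over the half-space of points closer to $a$ than to $b$. Substitute $x=a+Ux'$, where the rotation $U$ sends $e_1$ to the direction of $b-a$ and depends smoothly on $(a,b)$ locally. The domain becomes $\{x_1'<|a-b|/2\}$ and the integrand is smooth in $(a,b)$. So the gradient is $C^1$.

Let $N_c(x)$ be the numerator in (2), and put $z=b-a^\dagger$. Then
$$N_b(x)=-\frac{r^2}{|a|^2}N_a(x)+\langle2x-b-a^\dagger,z\rangle .$$
Near $\mathcal M$, the hyperplane $\{N_a=0\}$ passes close to the origin and at distance at least $r/2$ from $(b+a^\dagger)/2$. It therefore contains a unit disc, at bounded distance from the origin, on which the last term has magnitude at least $\kappa|z|$.

Move off this disc by a distance $t\le\kappa'|z|$, with $\kappa'$ small, to the side where $N_a$ has the sign of that term. There $g_a$ and $g_b$ have the same sign and magnitude at least $\kappa t$. Integrating over the disc and over $t$ gives $D(a,b)\ge\kappa|z|^2$. ∎

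### C.2 Uniform Concentration

Consider a class of functions bounded by $B$, with second moments at most $v$, where $B$ and $v$ lie between fixed powers of $n$. Suppose that one of the following holds:

- The class is Lipschitz in a parameter of fixed dimension, with range and Lipschitz constant polynomial in $n$.
- The class is VC-subgraph of bounded dimension.

Then, with probability at least $1-n^{-10}$,
$$\sup_f|(P_n-P)f|=\tilde O\big(\sqrt{v/n}+B/n\big).\tag{16}$$
The first case is Bernstein's inequality on a net. The second is Talagrand's inequality in the form given in [10]. A union bound over dyadic scales lets $B$ and $v$ depend on $f$. In particular, w.h.p. every intersection $E$ of a bounded number of half-spaces satisfies
$$\tfrac12P(E)-\tilde O(1/n)\le P_n(E)\le2P(E)+\tilde O(1/n).\tag{17}$$
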